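\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\eps{\varepsilon}
\def\S{{\cal S}}
\def\Knet{K_{net}}
\def\Xnet{X_{net}}
\newcommand{\htss}{\textit{htss}}
\newcommand{\htt}{\textit{ht}}
\newenvironment{pf}{\medskip\noindent{\sc Proof.}}{\hfill$\Box$\medskip}

\begin{document}
\title{Self-Similar Network Service Curves\\ and Delay Bounds for Heavy-Tailed Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a path of $N$ fluid links whose cross traffic satisfies heavy-tailed self-similar (\htss) envelopes with a common tail index $\alpha$ and Hurst parameter $H$. No independence is assumed. Liebeherr, Burchard, and Ciucu derived a network service curve for such paths and asked for one that also reflects self-similarity. We introduce a service description that, for $\alpha H>1$, passes from the nodes to the path with the same rate, tail index, and Hurst parameter. For all $\alpha>0$ and $0\le H<1$, it gives network service curves of general shape. With $\beta=\alpha(1-H)$, the probability that the delay on a homogeneous path with spare capacity $\mu>0$ exceeds $w$ is $O(N^{1+\beta}\Lambda(\mu)w^{-\beta})$. As $\mu\to0$, the factor $\Lambda(\mu)$ has order $\mu^{-\alpha H}$, $\mu^{-1}\log^\alpha(1/\mu)$, or $\mu^{-1}$, according to whether $\alpha H$ is above, at, or below one. If $\mu$ is at most a tenth of both the cross traffic rate and the leftover rate, we construct cross traffic that attains this bound up to a factor independent of $N$, $\mu$, and $w$, whenever the bound is below one. As a special case, the earlier network service curve theorem improves by a factor $N$ and loses its logarithmic terms, under unchanged hypotheses.
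\end{abstract}

\section{Introduction}

Aggregate data traffic can be bursty over a wide range of time scales, and its bursts can have power-law tails \cite{Leland,Crovella}. The first property is measured by a Hurst parameter $H$, the second by a tail index $\alpha$. To dimension a network for such traffic, one needs to know how fast the tail of the delay decays, how delays accumulate along a path, and how much is gained by adding capacity.

The stochastic network calculus approaches these questions by combining the service guarantees of the nodes into a \emph{network service curve}. For exponentially bounded traffic on $N$ nodes, it gives delays of order $N\log N$ \cite{CBL}, and this order can occur \cite{BLC}. Rizk and Fidler \cite{RF} obtained $O(N(\log N)^{1/(2-2H)})$ for fractional Brownian cross traffic, using affine envelopes in the concatenation step. The convolution theorem of \cite{GLB} admits service curves of more general shape, but needs integrable violation probabilities and gives up some rate in each concatenation step.

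The closest earlier work is by Liebeherr, Burchard, and Ciucu \cite{LBC}. It contains the best published end-to-end bounds that we know for traffic that is both heavy-tailed and self-similar. There, each node is described by a heavy-tailed (\htt) service curve $[Rt-\sigma]_+$ with violation probability $L\sigma^{-\beta}$, where $\beta=\alpha(1-H)$ for a link with cross traffic. The main result \cite[Theorem~2]{LBC} shows that, for $\gamma>1$, the path offers $[(R/\gamma)t-\sigma]_+$ with a violation probability of order
\begin{equation}\label{eq:old}
\frac{N^{2+\beta}L}{\log\gamma}\,\sigma^{-\beta}\,(\log\sigma+\log N)
\end{equation}
for large $\sigma$. An \htt\ service curve does not record how fluctuations depend on the time scale, and the concluding section of \cite{LBC} poses the problem of finding a multi-node service curve that does.

This paper solves that problem. We describe a node by the amount by which its service in an interval falls short of a rate $R$, and bound this deficit in a self-similar way. When all nodes have the same $\alpha$ and $H$, with $\alpha H>1$, the path satisfies a bound of the same form. For nodes with a common envelope constant $K$, the path then offers the service curve
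\begin{equation}\label{eq:ss}
\S_{net}(t;\sigma)=\bigl[Rt-\sigma(\tau+t)^H\log^\kappa(e+t/\tau)\bigr]_+
\end{equation}
with violation probability $O(N^{1+\beta}K\sigma^{-\alpha})$, for any $\tau>0$ and $\kappa>1/\alpha$. The condition on $\kappa$ cannot be weakened. For arbitrary $\alpha$ and $H$, we bound the violation probability of a curve $[Rt-g(t)]_+$ by an explicit series. For concave $g$ satisfying a slope restriction, the series gives the worst case up to a constant factor.

Keeping the time scales also improves the delay bounds. If $\mu$ is the spare capacity, the bound on $\Pr(W>w)$ that results from \cite{LBC} has order $N^{2+\beta}\mu^{-\alpha H-2}w^{-\beta}$, times logarithms. Ours has order $N^{1+\beta}\mu^{-\max\{\alpha H,1\}}w^{-\beta}$, with an extra factor $\log^\alpha(1/\mu)$ when $\alpha H=1$. We prove a matching lower bound, including this factor, when $\mu$ is at most a tenth of both the cross traffic rate and $R$. The case $H=0$ of our model includes every node with an \htt\ service curve, and replaces Eq.~(\ref{eq:old}) by $N^{1+\beta}L\sigma^{-\beta}/\log\gamma$. All upper bounds are non-asymptotic, though we have not optimized their numerical constants.

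Several of our tools are borrowed. Bivariate service processes appear in \cite{Chang,Fidler}, and our deficit is a relative of Jiang's impairment process \cite{Jiang}. Sampling time geometrically is an idea of \cite{LBC}. Dyadic chaining goes back to Rademacher and Menshov. Its change of behavior when the interval length enters with exponent one, here $\alpha H=1$, is familiar from maximal inequalities for partial sums \cite{Billingsley,Moricz}. Our lower bounds use a disturbance that travels along the path, as a large packet does in \cite{BLC}.

Sections~\ref{sec:traffic} and~\ref{sec:service} describe traffic and service. Section~\ref{sec:calculus} derives the network service curves and delay bounds, and Section~\ref{sec:lower} proves the converse results. Section~\ref{sec:scaling} discusses scaling, and Section~\ref{sec:conclusion} concludes. Two technical lemmas are proved in the appendix.

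\section{Traffic Envelopes}\label{sec:traffic}

The cumulative arrivals $A(t)$ and departures $D(t)$ of a flow at a node or path are nondecreasing and left-continuous, with $A(0)=0$ and $0\le D\le A$. We write $A(s,t)=A(t)-A(s)$. The backlog is $B(t)=A(t)-D(t)$, and the delay is $W(t)=\inf\{d\ge0: A(t-d)\le D(t)\}$. Where an uncountable supremum raises a question of measurability, $\Pr$ denotes outer probability.

Throughout, we fix $\alpha>0$ and $0\le H<1$, and set
\[
\beta=\alpha(1-H).
\]
Following \cite{LBC}, a flow has an \emph{\htss\ envelope} with parameters $(r,K)$ if
\begin{equation}\label{eq:env}
\Pr\bigl(A(s,t)>r(t-s)+\sigma(t-s)^H\bigr)\le K\sigma^{-\alpha}
\qquad(0\le s<t,\ \sigma>0).
\end{equation}
This constrains each increment separately and says nothing about joint distributions.

The letter $c$ denotes positive constants that depend only on $\alpha$ and $H$ and may change between occurrences. We write $a\asymp b$ if $a\le cb$ and $b\le ca$. Our bounds involve the function
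\begin{equation}\label{eq:Phi}
\Phi(z)=\begin{cases}
1, & \alpha H>1,\\
\log^\alpha(e+z), & \alpha H=1,\\
(1+z)^{1-\alpha H}, & \alpha H<1,
\end{cases}
\end{equation}
which is nondecreasing and satisfies $1\le\Phi(2z)\le c\,\Phi(z)$ for $z\ge0$. For a given rate $r$, we set
\begin{equation}\label{eq:Psi}
\Psi(T,x)=T^{\alpha H}x^{-\alpha}\,\Phi(rT/x),\qquad
\Lambda(\mu)=\mu^{-\alpha H}\,\Phi(r/\mu).
\end{equation}
These are related by $\Psi(x/\mu,x)=\Lambda(\mu)x^{-\beta}$.

\section{Service Guarantees with Heavy Tails and Self-Similarity}\label{sec:service}

A function $\S$ is a \emph{statistical service curve} with violation probability $\eps$ if $\Pr(D(t)<A*\S(t))\le\eps$ for every $t\ge0$, where $A*\S(t)=\inf_{0\le s\le t}\{A(s)+\S(t-s)\}$. We will pass to service curves only after concatenating the nodes. For the nodes themselves we use the following description.

Let $X(s,t)$, $0\le s\le t$, be a real-valued process, and write $X(I)=X(s,t)$ and $|I|=t-s$ for $I=[s,t]$. We call $X$ an \emph{\htss\ deficit} with parameters $(r,K)$, where $r\ge0$ and $K>0$, if
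\begin{align}
&X(s,u)\le X(s,t)+X(t,u) && (s\le t\le u),\tag{D1}\\
&X(I)\le X(I')+r\,(|I'|-|I|) && (I\subset I'),\tag{D2}\\
&\Pr\bigl(X(I)>\sigma|I|^H\bigr)\le K\sigma^{-\alpha} && (|I|>0,\ \sigma>0).\tag{D3}
\end{align}
The first two conditions hold on each sample path. Note that (D1) implies $X(t,t)\ge0$. A node offers \emph{\htss\ service} with rate $R>0$ and parameters $(r,K)$ if there is such a deficit for which, on each sample path,
\begin{equation}\label{eq:service}
D(t)\ge\inf_{0\le s\le t}\bigl\{A(s)+[R(t-s)-X(s,t)]_+\bigr\}\qquad(t\ge0).
\end{equation}
The guarantee remains true if $R$ is decreased or $r$ is increased, so nodes with different rates can be given common values of $R$ and $r$. We have two examples in mind.

\medskip\noindent
$\bullet$ \textit{Link with cross traffic:} Consider a workconserving fluid link of capacity $C$, whose cross traffic $A^c$ has an \htss\ envelope with parameters $(r,K)$, where $r<C$. If $s$ is the start of the busy period containing $t$, then $D(t)\ge A(s)+[C(t-s)-A^c(s,t)]_+$; see \cite[Section~IV-B]{LBC}. Thus Eq.~(\ref{eq:service}) holds with $R=C-r$ and $X(s,t)=A^c(s,t)-r(t-s)$. Here (D1) is an equality, (D2) says that $A^c$ is nondecreasing, and (D3) is Eq.~(\ref{eq:env}).

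\medskip\noindent
$\bullet$ \textit{Node with an ht service curve:} Such a node offers $[Rt-\sigma]_+$ with violation probability $L\sigma^{-\beta}$ for every $\sigma>0$. This is the hypothesis of \cite[Theorem~2]{LBC}. It is a special case of our model.

\begin{lemma}{\sc From \htt\ Service Curves to \htss\ Service.}\label{lm:ht}
A node with an \htt\ service curve with parameters $R,L,\beta>0$ offers \htss\ service with rate $R$, with $H=0$ and $\alpha=\beta$, and with parameters $(R,cL)$.
\end{lemma}

\begin{pf}
The function $F(u)=\inf_{s\ge0}\{A(s)+R[u-s]_+\}$ is continuous and nondecreasing on $\mathbb R$, with $F(0)=0$. The convolution of $A$ with the \htt\ service curve equals $F(t-\sigma/R)$. Let
\[
Z(t)=\min\{\sigma\ge0: D(t)\ge F(t-\sigma/R)\}.
\]
Then $Z(t)\le Rt$ and $\Pr(Z(t)>\sigma)\le L\sigma^{-\beta}$. Since $D$ is nondecreasing,
\begin{equation}\label{eq:Z}
Z(u)\le Z(v)+R(u-v)\qquad(v\le u).
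\end{equation}
Define $X(s,t)=\sup_{0\le u\le t}\{Z(u)-R(t-u)\}$, which does not depend on $s$. From $X(s,t)\ge Z(t)\ge0$ we get Eq.~(\ref{eq:service}) and (D1). Since $X(s,t)+Rt$ is nondecreasing in $t$, (D2) holds with $r=R$.

For (D3), put $a_k=(3/2)^k\sigma$ and $u_k=[t-(a_{k+1}-\sigma)/R]_+$. If $X(s,t)>\sigma$, then some $u\le t$ satisfies $Z(u)>a$, where $a=\sigma+R(t-u)$. Choose $k\ge0$ with $a_k\le a<a_{k+1}$. Then $0\le R(u-u_k)\le a_{k+1}-a$, and Eq.~(\ref{eq:Z}) gives $Z(u_k)>2a-a_{k+1}\ge a_k/2$. Hence $\Pr(X(s,t)>\sigma)\le\sum_{k\ge0}L(a_k/2)^{-\beta}=cL\sigma^{-\beta}$.
\end{pf}

\section{Network Calculus with \htss\ Service}\label{sec:calculus}

We consider a flow that passes through nodes $1,\dots,N$. Its departures from node $n$ are $D_n$, with $D_0=A$ and $D_N=D$. We speak of an \emph{\htss\ path} if each node $n$ offers \htss\ service with rate $R$ and a deficit $X_n$ with parameters $(r,K_n)$. The deficits may depend on each other and on $A$ in any way. We set
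\begin{equation}\label{eq:Knet}
\Knet=\Bigl(\sum_{n=1}^N K_n^{1/(1+\beta)}\Bigr)^{1+\beta},
\end{equation}
which equals $N^{1+\beta}K$ when all $K_n=K$.

\subsection{Sample Path Bound in a Window}

The interval during which a given node holds up the flow is random. We therefore bound the deficit over all subintervals of a window at once.

\begin{lemma}{\sc Window Bound.}\label{lm:window}
Let $X$ be an \htss\ deficit with parameters $(r,K)$, let $J$ be an interval of length $T>0$, and let $\lambda>0$. Then $Y=\sup_{I\subset J}\{X(I)-\lambda|I|\}$ is a nonnegative random variable, and
\[
\Pr(Y>y)\le cKT\lambda^{1-\alpha H}\,\Phi(r/\lambda)\,y^{-(1+\beta)}\qquad(0<y\le\lambda T).
\]
\end{lemma}

\medskip
The exponent here is $1+\beta$, which exceeds one even when $\beta<1$. This will allow us to add the contributions of the nodes by a triangle inequality in place of the union bound.

\begin{pf}
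Call an interval \emph{dyadic} if it arises from $J$ by zero or more bisections. We have $Y\ge0$ because $X(t,t)\ge0$. By (D2), the supremum may be restricted to the countably many intervals whose endpoints are endpoints of dyadic intervals, so $Y$ is measurable.

Since $y\le\lambda T$, there is a dyadic length $\ell$ with $y/(2\lambda)<\ell\le y/\lambda$. Let $m$ be the least integer with $2^m\ge4(1+r/\lambda)$, and let $h=2^{-m}\ell$. Every $I\subset J$ lies in an interval $I'\subset J$ that is a union of dyadic intervals of length $h$, with $|I'|\le|I|+2h$. By (D2),
\[
X(I)-\lambda|I|\le X(I')-\lambda|I'|+2h(r+\lambda)\le X(I')-\lambda|I'|+y/2 .
\]
The maximal dyadic intervals in $I'$ partition it, up to endpoints. They have length at least $h$, and at most two of them have any given length.

Let $E$ be the event that $X(Q)\le\lambda|Q|$ for all dyadic $Q$ with $|Q|\ge\ell$. For $1\le i\le m$, let $U_i$ be the maximum of $[X(Q)]_+$ over the dyadic intervals of length $2^{-i}\ell$. Applying (D1) to the partition of $I'$, we see that
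\begin{equation}\label{eq:chain}
Y\le \frac y2+2\sum_{i=1}^m U_i\qquad\text{on }E.
\end{equation}
By (D3) and the union bound,
\begin{align*}
\Pr(E\text{ fails})&\le\sum_{i\ge0}\frac{T}{2^i\ell}\,K\lambda^{-\alpha}(2^i\ell)^{-\beta}
\le 2KT\lambda^{-\alpha}\ell^{-(1+\beta)},\\
\Pr(U_i>u)&\le KT\ell^{\alpha H-1}\,2^{i(1-\alpha H)}\,u^{-\alpha}\qquad(u>0).
\end{align*}
We claim that
\[
\Pr\Bigl(\sum_{i=1}^m U_i>y/4\Bigr)\le cKT\ell^{\alpha H-1}\,\Phi(r/\lambda)\,y^{-\alpha}.
\]
If $\alpha H\ne1$, Lemma~\ref{lm:sum}(a) from the appendix leads to a geometric sum, which contributes a factor of at most $c\max\{1,2^{m(1-\alpha H)}\}$. If $\alpha H=1$, then $\alpha>1$, and Lemma~\ref{lm:sum}(b) gives a factor $cm^\alpha$. Since $2^m\le8(1+r/\lambda)$, the factor is at most $c\,\Phi(r/\lambda)$ in each case, which proves the claim.

The lemma now follows from Eq.~(\ref{eq:chain}), using $\ell\asymp y/\lambda$ and $1+\beta-\alpha=1-\alpha H$.
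\end{pf}

\subsection{Multi-Node Service}

The deficit of the path is defined by
\[
\Xnet(s,t)=\sup_{s=t_0\le t_1\le\dots\le t_N=t}\ \sum_{n=1}^N X_n(t_{n-1},t_n).
\]
It is finite by (D2).

\begin{theorem}{\sc Concatenation of \htss\ Service.}\label{th:concat}
An \htss\ path satisfies Eq.~(\ref{eq:service}) with rate $R$ and $X=\Xnet$, and $\Xnet$ satisfies (D1) and (D2) with the same $r$. For every interval $J$ of length $T>0$ and every $x>0$,
\begin{equation}\label{eq:main}
\Pr\Bigl(\sup_{I\subset J}\Xnet(I)>x\Bigr)\le c\Knet\Psi(T,x).
\end{equation}
In particular, if $\alpha H>1$, the path offers \htss\ service with the same $R$, $\alpha$, and $H$, and with parameters $(r,c\Knet)$.
\end{theorem}

\begin{pf}
Applying Eq.~(\ref{eq:service}) at nodes $N,N-1,\dots,1$ gives
\[
D(t)\ge\inf_{0\le t_0\le\dots\le t_N=t}\Bigl\{A(t_0)+\sum_{n=1}^N\bigl[R(t_n-t_{n-1})-X_n(t_{n-1},t_n)\bigr]_+\Bigr\}.
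\]
The sum is at least $[R(t-t_0)-\Xnet(t_0,t)]_+$, which proves the first assertion.

For (D2), extend the first and last intervals of a partition of $I$ to obtain a partition of $I'$. For (D1), take a partition of $[s,u]$, find $n$ with $t_{n-1}\le t\le t_n$, and split the $n$-th term at $t$ by (D1). The pieces become partitions of $[s,t]$ and $[t,u]$ once we add the nonnegative terms $X_j(t,t)$, $j\ne n$.

To prove Eq.~(\ref{eq:main}), let $\lambda=x/(2T)$, and let $Y_n$ be the variable of Lemma~\ref{lm:window} for $X_n$. The lengths in a partition of $I\subset J$ add up to at most $T$. Therefore
\[
\sup_{I\subset J}\Xnet(I)\le\frac x2+\sum_{n=1}^N Y_n .
\]
If the left side exceeds $x$, the variables $V_n=\min\{Y_n,x/2\}$ satisfy $\sum_nV_n\ge x/2$. Since $x/2=\lambda T$, the tail bound of Lemma~\ref{lm:window} holds for $V_n$ at \emph{all} $y>0$. Lemma~\ref{lm:sum}(b) with $p=1+\beta$ yields
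\[
\Pr\Bigl(\sum_{n=1}^NV_n\ge \frac x2\Bigr)\le c\Knet T\lambda^{1-\alpha H}\Phi(r/\lambda)\,x^{-(1+\beta)}\le c\Knet\Psi(T,x).
\]
Finally, if $\alpha H>1$, then $\Psi(T,\sigma T^H)=\sigma^{-\alpha}$, so Eq.~(\ref{eq:main}) implies (D3).
\end{pf}

\subsection{Network Service Curves}

We call $g:[0,\infty)\to(0,\infty)$ an \emph{allowance} if it is continuous, strictly increasing, and unbounded. Its doubling levels and doubling times are
\[
x_k=2^kg(0),\qquad T_k=g^{-1}(x_k)\qquad(k\ge0).
\]

\begin{theorem}{\sc \htss\ Network Service Curve.}\label{th:curve}
For every allowance $g$, an \htss\ path offers the service curve
\[
\S_{net}(t)=[Rt-g(t)]_+,\qquad \eps_{net}=c\Knet\sum_{k\ge1}\Psi(T_k,x_k).
\]
Moreover, $\Pr\bigl(\Xnet(s,t)>g(t-s)\text{ for some }s\le t\bigr)\le\eps_{net}$ for every $t\ge0$.
\end{theorem}

\begin{pf}
By Theorem~\ref{th:concat}, it suffices to prove the last statement. Let $J_k\subset[0,\infty)$ be an interval of length $T_k$ that contains $[\max\{0,t-T_k\},t]$. If $\Xnet(s,t)>g(t-s)$ and $T_{k-1}\le t-s<T_k$, then $[s,t]\subset J_k$ and $\Xnet(s,t)>x_k/2$. Apply Eq.~(\ref{eq:main}), note that $\Psi(T_k,x_k/2)\le c\Psi(T_k,x_k)$, and sum over $k$.
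\end{pf}

Our first choice of $g$ gives a service curve of the kind requested in \cite{LBC}.

\begin{corollary}{\sc Self-Similar Network Service Curve.}\label{co:ss}
Let $\alpha H>1$, $\tau>0$, and $\kappa>1/\alpha$. For every $\sigma>0$, an \htss\ path offers the service curve in Eq.~(\ref{eq:ss}) with violation probability $c_\kappa\Knet\sigma^{-\alpha}$, where $c_\kappa$ depends only on $\alpha$, $H$, and $\kappa$.
\end{corollary}

\begin{pf}
Let $g(t)=\sigma(\tau+t)^H\log^\kappa(e+t/\tau)$, for now with any $\kappa\ge0$. The doubling times solve $(1+T_k/\tau)^H\log^\kappa(e+T_k/\tau)=2^k$. For $k\ge1$, and with constants that may also depend on $\kappa$, this gives $\log(e+T_k/\tau)\asymp k$ and $T_k\asymp\tau+T_k$. Hence
\begin{equation}\label{eq:series}
\Psi(T_k,x_k)\asymp\sigma^{-\alpha}k^{-\alpha\kappa},
\end{equation}
which is summable if $\kappa>1/\alpha$.
\end{pf}

Our second choice is $g(t)=\sigma+\mu t$ with $\sigma,\mu>0$, for arbitrary $\alpha$ and $H$. Here $T_k\le x_k/\mu$, so $\Psi(T_k,x_k)\le\Lambda(\mu)(2^k\sigma)^{-\beta}$. Theorem~\ref{th:curve} gives
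\begin{equation}\label{eq:linear}
\Pr\bigl(\Xnet(s,t)>\sigma+\mu(t-s)\text{ for some }s\le t\bigr)\le c\Knet\Lambda(\mu)\sigma^{-\beta},
\end{equation}
and the path offers $[(R-\mu)t-\sigma]_+$ with this violation probability. The case $H=0$ strengthens \cite[Theorem~2]{LBC}.

\begin{corollary}{\sc \htt\ Network Service Curve.}\label{co:ht}
Suppose that each of $N$ nodes in series offers an \htt\ service curve with parameters $R,L,\beta$. For all $\gamma>1$ and $\sigma>0$, the path offers
\[
\S_{net}(t;\sigma)=[(R/\gamma)t-\sigma]_+,\qquad
\eps_{net}(\sigma)=\frac{c\,N^{1+\beta}L}{\log\gamma}\,\sigma^{-\beta},
\]
where $c$ depends only on $\beta$.
\end{corollary}

\begin{pf}
Use Lemma~\ref{lm:ht} and Eq.~(\ref{eq:linear}) with $\mu=R(1-1/\gamma)$. For $\gamma\le2$ we have $\Lambda(\mu)=1+\gamma/(\gamma-1)\le3/\log\gamma$. For $\gamma>2$, the curve lies below $[(R/2)t-\gamma\sigma/2]_+$. The claim then follows from the case $\gamma=2$, since $\gamma^{-\beta}\le c/\log\gamma$.
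\end{pf}

\subsection{Multi-Node Delay Analysis}

\begin{theorem}{\sc End-to-End Backlog and Delay Bound.}\label{th:delay}
Let a flow with an \htss\ envelope with parameters $(r_0,K_0)$ traverse an \htss\ path with the same $\alpha$ and $H$. Assume $0\le r_0<R$, and set $\mu=R-r_0$. Then, for all $t\ge0$ and $\sigma,w>0$,
\[
\Pr(B(t)>\sigma)\le cM\sigma^{-\beta},\qquad \Pr(W(t)>w)\le cM(Rw)^{-\beta},
\]
where $M=\mu^{-\alpha H}\bigl(K_0\,\Phi(r_0/\mu)+\Knet\,\Phi(r/\mu)\bigr)$.
\end{theorem}

\begin{pf}
The process $X_0(s,t)=A(s,t)-r_0(t-s)$ is an \htss\ deficit with parameters $(r_0,K_0)$. The proof of Eq.~(\ref{eq:linear}) uses only (D1)--(D3), so its case $N=1$ applies to $X_0$. Hence, for fixed $u\le t$ and $x>0$, the inequalities
\begin{equation}\label{eq:good}
X_0(s,u)\le x+\tfrac\mu2(u-s),\qquad \Xnet(s,t)\le x+\tfrac\mu2(t-s)
\end{equation}
hold for all $s\le u$, except with probability at most $cMx^{-\beta}$.

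If $B(t)>\sigma$, then Theorem~\ref{th:concat} provides $s\le t$ with $X_0(s,t)+\Xnet(s,t)>\sigma+\mu(t-s)$. This contradicts Eq.~(\ref{eq:good}) for $u=t$ and $x=\sigma/2$.

If $W(t)>w$, then $u=t-w$ is positive and $D(t)<A(u)$. So some $s$ satisfies
\[
A(s)+[R(t-s)-\Xnet(s,t)]_+<A(u).
\]
This forces $s<u$ and $X_0(s,u)+\Xnet(s,t)>Rw+\mu(u-s)$. Since $\mu\le R$, it contradicts Eq.~(\ref{eq:good}) for $x=Rw/4$.
\end{pf}

\section{Worst-Case Cross Traffic}\label{sec:lower}

We now show that ordinary links attain these bounds. Fix $R,r>0$ and $K_1,\dots,K_N>0$, and put
\[
\mu_*=\tfrac1{10}\min\{r,R\}.
\]
By a \emph{priority network} we mean $N$ initially empty, workconserving fluid links of capacity $R+r$ in series, where cross traffic is served first. The cross flows must have jointly stationary increments, and the one at link $n$ must have an \htss\ envelope with parameters $(r,K_n)$. By Section~\ref{sec:service}, a priority network is an \htss\ path.

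In our construction, each cross flow slows down for a while and then makes up for the shortfall. These episodes are staggered so that the through flow meets the catch-up phase at every link. The next lemma mixes such patterns over many scales. For $z\ge2$, we set $\omega(z)=\log(1+z)$ if $\alpha H=1$, and $\omega(z)=1$ otherwise.

\begin{lemma}{\sc Staggered Cross Traffic.}\label{lm:construct}
There is a constant $c_*>0$, depending only on $\alpha$ and $H$, with the following property. Let $(T_k,x_k)$ be a finite or countable family of pairs of positive numbers with $\mu_k=x_k/T_k\le\mu_*$. Put $z_k=r/(5\mu_k)$ and $y_k=x_k/\omega(z_k)$, and assume that each interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, contains $y_k$ for at most one $k$. Let
\[
0\le q_k\le c_*\Knet\Psi(T_k,x_k),\qquad \sum_kq_k\le1 .
\]
Then there are a priority network and disjoint events $E_k$ such that any through flow with $A(t)\equiv(R-\mu_k)t$ on $E_k$ satisfies
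\[
\Pr\bigl(E_k\cap\{B(t)>x_k\}\bigr)\ge q_k/4\qquad(t\ge3T_k).
\]
\end{lemma}

\begin{pf}
Let $p_n=(K_n/\Knet)^{1/(1+\beta)}$, so that $\sum_np_n=1$. Take disjoint events $E_k$ of probability $q_k$. Outside their union, all cross flows have constant rate $r$. On $E_k$ we proceed as follows, omitting the index $k$. Let $\phi$ be the pulse from Lemma~\ref{lm:pulse} for $z=r/(5\mu)\ge2$. Set
\[
\ell_n=p_nT,\qquad h_n=5p_nx,\qquad a_n=2(\ell_1+\dots+\ell_n),
\]
so that $a_0=0$ and $a_N=2T$, and define
\[
f_n(s)=\sum_{j\in\mathbb Z}h_n\,\phi\Bigl(\frac{s-a_{n-1}-4jT}{\ell_n}\Bigr).
\]
The pulses in this sum have disjoint supports. Thus $0\le f_n\le h_n$, and $f_n$ is Lipschitz with constant $zh_n/\ell_n=r$. With one phase $\xi$ for all links, uniform on $[0,4T)$ given $E_k$, let
\[
A^c_n(s,t)=r(t-s)+f_n(s+\xi)-f_n(t+\xi).
\]
These increments are nonnegative and jointly stationary.

\smallskip
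\emph{Envelopes.} Let $\delta,u>0$. The inequality $f_n(v)-f_n(v+\delta)>u$ requires $v$ to lie in the support of one pulse, and it remains true when all other pulses are removed. Lemma~\ref{lm:pulse} therefore gives
\begin{align*}
\Pr\bigl(A^c_n(s,s+\delta)>r\delta+u\mid E_k\bigr)
&\le\frac{\ell_n}{4T}\cdot\frac{c}{\Phi(z)}\Bigl(\frac{\delta}{\ell_n}\Bigr)^{\alpha H}\Bigl(\frac u{h_n}\Bigr)^{-\alpha}\chi\Bigl(\frac{\omega(z)u}{h_n}\Bigr)\\
&\le\frac{c\,p_n^{1+\beta}}{\Psi(T_k,x_k)}\,\delta^{\alpha H}u^{-\alpha}\,\chi\Bigl(\frac{u}{5p_ny_k}\Bigr),
\end{align*}
where $\chi(v)=\min\{v^\beta,1/v\}$, and we have used $\Phi(5z)\le c\,\Phi(z)$. By the spacing of the $y_k$, the sum $\sum_k\chi(v/y_k)$ is dominated by two geometric series and is at most $c$ for all $v>0$. Multiplying by $q_k$ and summing, we obtain
\[
\Pr\bigl(A^c_n(s,s+\delta)>r\delta+u\bigr)\le c\,c_*K_n\delta^{\alpha H}u^{-\alpha}.
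\]
For small enough $c_*$, this implies Eq.~(\ref{eq:env}) with parameters $(r,K_n)$.

\smallskip
\emph{Backlog.} Fix $t\ge3T$, and let $d=(t+\xi)\bmod 4T$. Given $E_k$, we have $d\in[2T,3T]$ with probability $1/4$. In that case, put $t_n=t-d+a_n$ for $0\le n<N$, and $t_N=t$. Then $f_n(t_{n-1}+\xi)=h_n$. Since $f_n$ vanishes on $[a_n-\ell_n,3T]$, we also have $f_n(s+\xi)=0$ for $t_n-\ell_n\le s\le t_n$. Together with $h_n=5\mu\ell_n\le R\ell_n$, this shows that the cross traffic backlog of link $n$ at time $t_n$ is
\[
\sup_{0\le s\le t_n}\bigl\{f_n(s+\xi)-R(t_n-s)\bigr\}=0 .
\]
So all cross traffic that arrives in $[t_{n-1},t_n)$ is transmitted in that interval. Its amount is $r(t_n-t_{n-1})+h_n$. Since $D_n\le D_{n-1}$, it follows that
\[
D_n(t_n)\le D_{n-1}(t_{n-1})+R(t_n-t_{n-1})-h_n .
\]
Summing over $n$ gives $D(t)\le A(t-d)+Rd-5x$. We conclude that $B(t)\ge5x-\mu d\ge2x$.
\end{pf}

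\begin{theorem}{\sc Converse for Network Service Curves.}\label{th:converse}
Let $g$ be an allowance, and let $k_0\ge1$ be such that $g(t)/t$ is nonincreasing and at most $\mu_*$ on $[T_{k_0},\infty)$. Set $\S(t)=[Rt-g(t)]_+$. Then there are a priority network, a through flow that may depend on the cross traffic, and a time $t$ for which
\[
\Pr\bigl(D(t)<A*\S(t)\bigr)\ge c\min\Bigl\{1,\ \Knet\sum_{k\ge k_0}\Psi(T_k,x_k)\Bigr\}.
\]
\end{theorem}

\medskip
If $g$ is concave and $g(T_1)\le\mu_*T_1$, we may take $k_0=1$. Theorems~\ref{th:curve} and~\ref{th:converse} then determine the worst-case violation probability up to a factor that depends only on $\alpha$ and $H$.

The theorem also shows that the condition $\kappa>1/\alpha$ in Corollary~\ref{co:ss} is necessary. The allowance used there meets the hypothesis for large $k_0$. For $0\le\kappa\le1/\alpha$ the series diverges by Eq.~(\ref{eq:series}), so the worst-case violation probability is at least $c$ for every $\sigma$. The same holds for the larger curve $[Rt-\sigma t^H]_+$, even when $N=1$.

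\begin{pf}
It suffices to prove the bound with the series replaced by an arbitrary finite partial sum. For $k\ge k_0$ we have $\mu_k\le\mu_*$ and $T_{k+1}\ge2T_k$.

If $\alpha H\ne1$, then $y_k=x_k$, and the spacing condition of Lemma~\ref{lm:construct} holds. If $\alpha H=1$, we keep only the largest index among those whose $y_k$ fall into the same interval $[2^i,2^{i+1})$. In this case $\Psi(T_k,x_k)\asymp T_ky_k^{-\alpha}$, and since the $T_k$ grow at least geometrically, the sum decreases by at most a constant factor.

Let $\Sigma$ be the sum of $\Psi(T_k,x_k)$ over the retained indices. Apply Lemma~\ref{lm:construct} with
\[
q_k=\Psi(T_k,x_k)\min\{c_*\Knet,1/\Sigma\}.
\]
Let the through flow have rate $R-\mu_k$ on $E_k$, and rate zero outside these events. We have $g(u)\le x_k$ for $u\le T_k$, and $g(u)\le\mu_ku$ for $u\ge T_k$. On $E_k$, therefore,
\[
A*\S(t)\ge A(t)-\sup_{u\ge0}\{g(u)-\mu_ku\}\ge A(t)-x_k ,
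\]
and $B(t)>x_k$ implies a violation of the service curve. For $t\ge3\max_kT_k$, the violation probability is at least $\frac14\sum_kq_k=\frac14\min\{c_*\Knet\Sigma,1\}$.
\end{pf}

\begin{theorem}{\sc Lower Bound on Backlog and Delay.}\label{th:lower}
Let $0<\mu\le\mu_*$, and let the through flow be $A(t)=(R-\mu)t$. There is a priority network in which, for all $\sigma,w>0$,
\begin{align*}
\liminf_{t\to\infty}\Pr(B(t)>\sigma)&\ge c\min\{1,\Knet\Lambda(\mu)\sigma^{-\beta}\},\\
\liminf_{t\to\infty}\Pr(W(t)>w)&\ge c\min\{1,\Knet\Lambda(\mu)(Rw)^{-\beta}\}.
\end{align*}
\end{theorem}

\medskip
A constant-rate flow satisfies Eq.~(\ref{eq:env}) with arbitrarily small $K_0$, so these bounds match Theorem~\ref{th:delay}.

\begin{pf}
Define $\sigma_0$ by $\sigma_0^\beta=c_*\Knet\Lambda(\mu)$. For $k\ge0$, let $x_k=2^k\sigma_0$, $T_k=x_k/\mu$, and $q_k=(1-2^{-\beta})2^{-k\beta}$. Then $y_{k+1}=2y_k$ and $c_*\Knet\Psi(T_k,x_k)=2^{-k\beta}$, so Lemma~\ref{lm:construct} applies. Given $\sigma$, take the least $k\ge0$ with $x_k\ge\sigma$. Then $x_k\le\max\{\sigma_0,2\sigma\}$, and for $t\ge3T_k$,
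\[
\Pr(B(t)>\sigma)\ge q_k/4\ge c\min\{1,(\sigma_0/\sigma)^\beta\}.
\]
The delay bound follows from $W(t)=B(t)/(R-\mu)\ge B(t)/R$.
\end{pf}

\section{Scaling of Delay Bounds}\label{sec:scaling}

Fix $R,r,K>0$. Consider $N$ workconserving fluid links of capacity $R+r$, where each cross flow has envelope parameters $(r,K)$ and the through flow has parameters $(R-\mu,K)$. Let $w^*(\eps)$ be the infimum of all $w$ such that $\Pr(W(t)>w)\le\eps$ holds at all times in all such networks. By Theorems~\ref{th:delay} and~\ref{th:lower},
\begin{equation}\label{eq:quantile}
w^*(\eps)=\Theta\Bigl(N^{\frac{1+\beta}{\beta}}\bigl(\Lambda(\mu)/\eps\bigr)^{\frac1\beta}\Bigr),
\end{equation}
uniformly in $N\ge1$, $0<\mu\le\mu_*$, and $0<\eps\le\eps_0$, where $\eps_0$ depends only on $\alpha$ and $H$. The upper bound holds for all $0<\mu\le R$.

\medskip\noindent
{\bf Large delays ($w\to\infty$).}
On a path of any fixed length, the tail of the delay is $O(w^{-\beta})$, as it is at a single node. The factor $\log w$ in the multi-node bound of \cite{LBC} is not needed.

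\medskip\noindent
{\bf Long paths ($N\to\infty$).}
For $\mu\le\mu_*$, worst-case quantiles have order $N^{(1+\beta)/\beta}$. The earlier upper bound was $O(N^{(2+\beta)/\beta}(\log N)^{1/\beta})$.

\medskip\noindent
{\bf High utilization ($\mu\to0$).}
For fixed $N$ and $\eps\le\eps_0$, Eq.~(\ref{eq:quantile}) has three regimes:
\[
w^*(\eps)=\begin{cases}
\Theta\bigl(\mu^{-H/(1-H)}\bigr), & \alpha H>1,\\[2pt]
\Theta\bigl(\mu^{-1/(\alpha-1)}\log^{\alpha/(\alpha-1)}(1/\mu)\bigr), & \alpha H=1,\\[2pt]
\Theta\bigl(\mu^{-1/\beta}\bigr), & \alpha H<1.
\end{cases}
\]
In \cite{LBC}, for $H>0$, the constant of the leftover service curve has order $\mu^{-\alpha H-1}$. Concatenation costs a further factor $1/\log\gamma$, which is at least of order $1/\mu$. The resulting quantile bound grows at least like $\mu^{-(\alpha H+2)/\beta}$. To reach Eq.~(\ref{eq:quantile}), it matters that we concatenate deficits. Converting each link to an \htt\ service curve by Eq.~(\ref{eq:linear}) and then applying Corollary~\ref{co:ht} would still lose a factor $1/\mu$ in the violation probability.

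\medskip\noindent
{\bf Comparison with other results.}
For $\alpha H>1$, the exponent $H/(1-H)$ does not involve $\alpha$, and it agrees with the one found by Norros for fractional Brownian traffic \cite{Norros}. Sums of i.i.d.\ Pareto variables with $1<\alpha<2$ correspond to $H=1/\alpha$. The large-delay asymptotics of a single queue with such input has a prefactor of order $1/\mu$ \cite{Cohen}. Theorem~\ref{th:lower} shows that an additional factor $\log^\alpha(1/\mu)$ is unavoidable when only the envelope is known.

Finally, \cite{LBC} treats a tandem with Pareto packets that keep their sizes from node to node. The source is modeled there by an \htss\ envelope with $H=1/\alpha$, and each node by an \htt\ service curve with $\beta=\alpha-1$. With the same descriptions, Corollary~\ref{co:ht} and the single-node bound \cite[Theorem~1]{LBC} give quantiles $O(N^{\alpha/(\alpha-1)})$ in place of $O(N^{(\alpha+1)/(\alpha-1)}(\log N)^{1/(\alpha-1)})$. This is the order of the lower bound stated in \cite[Section~V]{LBC}.

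\section{Conclusions}\label{sec:conclusion}

We have shown that self-similarity can be carried through a multi-node analysis of heavy-tailed traffic. When $\alpha H>1$, a path inherits the rate, tail index, and Hurst parameter of its nodes, and only the constant changes. For all $\alpha$ and $H$, we obtained network service curves and delay bounds. They are optimal up to constant factors for concave allowances with $g(T_1)\le\mu_*T_1$, and for constant-rate through flows with spare capacity at most $\mu_*$. We have not determined the best constants. Our extremal traffic is strongly dependent, both over time and across links, so smaller bounds may hold under assumptions that go beyond the envelope.

\appendix[Technical Lemmas]

The first lemma collects two standard facts. Part (b) is a form of the triangle inequality in weak $L^p$.

\begin{lemma}\label{lm:sum}
Let $p>0$, and let $V_1,\dots,V_m$ be nonnegative random variables with $\Pr(V_i>u)\le b_iu^{-p}$ for all $u>0$, where $b_i>0$. Let $x>0$.
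\begin{enumerate}
\item[(a)] $\Pr(\sum_iV_i>x)\le\bigl(\sum_ib_i^{1/(1+p)}\bigr)^{1+p}x^{-p}$.
\item[(b)] If $p>1$, then $\Pr(\sum_iV_i\ge x)\le\bigl(\frac p{p-1}\sum_ib_i^{1/p}\bigr)^px^{-p}$.
\end{enumerate}
\end{lemma}

\begin{pf}
For (a), split $x$ in proportion to $b_i^{1/(1+p)}$ and use the union bound. For (b), let $F=\{\sum_iV_i\ge x\}$, and suppose that $q=\Pr(F)>0$. Then
\[
xq\le\sum_i\mathbb E[V_i1_F]\le\sum_i\int_0^\infty\min\{q,b_iu^{-p}\}\,du=\frac p{p-1}\,q^{1-1/p}\sum_ib_i^{1/p}.
\]
Solving for $q$ gives the claim.
\end{pf}

The second lemma supplies the pulses for Section~\ref{sec:lower}. Recall that $\chi(v)=\min\{v^\beta,1/v\}$.

\begin{lemma}\label{lm:pulse}
For every $z\ge2$ there is a $z$-Lipschitz function $\phi:\mathbb R\to[0,1]$, with $\phi(0)=1$ and $\phi=0$ outside $(-1,1)$, such that for all $\delta,u>0$ the set $G=\{s:\phi(s)-\phi(s+\delta)>u\}$ has Lebesgue measure
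\[
|G|\le\frac c{\Phi(z)}\,\delta^{\alpha H}u^{-\alpha}\,\chi\bigl(\omega(z)u\bigr).
\]
\end{lemma}

\begin{pf}
Suppose first that $\alpha H\ne1$. Take $\phi(s)=[1-\zeta|s|]_+$, with $\zeta=1$ if $\alpha H>1$ and $\zeta=z$ if $\alpha H<1$. The set $G$ lies in the support of $\phi$, and it is empty unless $u<\min\{1,\zeta\delta\}$. In that case $\chi(u)=u^\beta$, and
\[
|G|\le\frac2\zeta\le\frac2\zeta\Bigl(\frac{\zeta\delta}u\Bigr)^{\alpha H}=2\zeta^{\alpha H-1}\delta^{\alpha H}u^{-\alpha}\chi(u).
\]
For both choices of $\zeta$ we have $\zeta^{\alpha H-1}\le c/\Phi(z)$.

If $\alpha H=1$, write $\omega=\log(1+z)>1$ and take $\phi(s)=[1-\omega^{-1}\log(1+z|s|)]_+$. Its Lipschitz constant is $z/\omega\le z$. For $s\ne0$,
\[
\phi(s)-\phi(s+\delta)\le\frac1\omega\log\frac{1+z|s|+z\delta}{1+z|s|}\le\frac1\omega\log\Bigl(1+\frac\delta{|s|}\Bigr).
\]
With $v=\omega u$, it follows that
\[
|G|\le\frac{2\delta}{e^v-1}=\frac{2\delta u^{-\alpha}}{\omega^\alpha}\cdot\frac{v^\alpha}{e^v-1}.
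\]
Here $\omega^\alpha\asymp\Phi(z)$, and $v^\alpha/(e^v-1)\le c\chi(v)$ because $\beta=\alpha-1$.
\end{pf}

\end{document}
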